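\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\mean}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\nv}[1]{\|#1\|_V}

\begin{document}

\title{Perfect Simulation of Branching Perpetuities \\ in Finite Expected Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work shows how to draw exactly from solutions of the distributional
equation $Y \sim A_1Y_1+\cdots+A_kY_k+B$ in $\real^d$, a family that includes
the limit law of {\tt Quicksort}. Earlier general methods approximate the
density numerically and are only known to halt with probability 1. Here it is
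shown that under the usual contraction condition, if two of the $A_i$ are
invertible, then there is an exact algorithm whose running time has finite
moments of every order. No smoothness is asked of the coefficients. They may
even be discrete, in which case no coupling coalesces. The same method covers
ordinary perpetuities with a transition density, and stable solutions of
nonlinear equations.
\end{abstract}

\section{Introduction}

Write $X \sim Y$ when $X$ and $Y$ have the same distribution. The object of
study is the following.

\begin{definition}
Let $A_1,\ldots,A_k$ be random $d\times d$ matrices and $B$ a random vector,
with any joint distribution. A {\em branching perpetuity} is a random vector
$Y$ such that
\begin{equation}
\label{EQN:affine}
Y \sim A_1Y_1+\cdots+A_kY_k+B,
\end{equation}
where the $Y_i$ are independent copies of $Y$, independent of the coefficients.
\end{definition}

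These are also called fixed points of the smoothing transform. The case $k=1$
is an ordinary perpetuity, and $A_1=B=U^{1/\beta}$ with $U$ uniform on $[0,1]$
gives the Vervaat family. Let $\pi$ be the distribution of $Y$ and $\Omega$ its
support. The standard assumption~\cite{rosler,rachev} is that for some $s>0$,
\begin{equation}
\label{EQN:contract}
\theta=\mean\sum_{i=1}^k\|A_i\|^s<1 \qquad\text{and}\qquad \mean|Y|^s<\infty .
\end{equation}

\subsection{From Quickselect to Quicksort}

{\tt Quickselect} recurses on one side of its pivot, and this leads to the
Vervaat perpetuity with $\beta=1$. {\tt Quicksort} recurses on both sides. Its
normalized number of comparisons converges~\cite{rosler} to the solution, with
mean zero and finite variance, of
\[
Y\sim UY_1+(1-U)Y_2+1+2U\ln U+2(1-U)\ln(1-U).
\]

Much is known about exact simulation when $k=1$. Devroye~\cite{devroye} used
acceptance/rejection. Fill and Huber~\cite{fillhuber} used dominated coupling
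from the past for the Vervaat family. Cloud and Huber~\cite{cloud} brought the
cost down to $O(\beta\ln\beta)$ by coupling every trajectory to a moving lower
bound. Other perpetuities with enough smoothness are treated
in~\cite{blanchet,dassios,gonzalez}.

Less is known when $k\geq2$. Devroye, Fill and Neininger~\cite{dfn} gave an
exact algorithm for the {\tt Quicksort} limit, and Devroye and
Neininger~\cite{dn} extended it to a class of equations on the line under
analytic conditions on the coefficients. These algorithms halt with
probability 1, but they rely on slowly converging approximations of the
density. Knape and Neininger~\cite{knape} note that even their refinement for
perpetuities has infinite expected running time. No algorithm with finite
expected running time appears to be known for the {\tt Quicksort} limit.

The aim here is to obtain finite expected time for the whole class at once.
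Below, an {\em algorithm} is a finite program that operates on real numbers.
Its constants are rational, so an infinite table cannot be hidden in one of
them. A {\em step} is an arithmetic operation, a comparison, an evaluation of
$\exp$ or $\ln$, a uniform draw, or a call to a given subroutine.

\begin{definition}
Let $Z=1+\sum_i\|A_i\|+|B|$. A {\em coefficient generator} is a subroutine that
returns $(A_1,\ldots,A_k,B)$ and a weight $w\geq0$, such that weighting by $w$
gives the true distribution of the coefficients and $wZ^s$ is bounded.
\end{definition}

For bounded coefficients this is just a draw of the coefficients, with $w=1$.
For unbounded ones it suffices to draw from their distribution biased by $Z^s$.
The existence of a generator implies $\mean Z^s<\infty$.

\begin{theorem}
\label{THM:main}
Suppose that \eqref{EQN:contract} holds, that with probability 1 at least two
of the $A_i$ are invertible, and that $\Omega$ lies in no hyperplane. Then there
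is an algorithm which, given a coefficient generator, $s$, and the moments of
$\pi$ of order less than $s$, outputs an exact draw from $\pi$ in $T$ steps,
where
\[
\mean[T^p]<\infty\quad\text{for every } p \geq 1.
\]
\end{theorem}

For $s\leq2$, at most the mean is needed. It cannot be omitted, since the
{\tt Quicksort} equation does not determine it. The hyperplane condition only
fixes the coordinates: the right side of~\eqref{EQN:affine} preserves the
affine hull of $\Omega$, and the equation restricted to that hull satisfies the
same hypotheses. The theorem applies to the following laws.
\begin{itemize}
\item The {\tt Quicksort} limit, with $s=2$ and $\theta=2/3$, and likewise the
joint limit for comparisons and exchanges~\cite{neininger}.
\item The martingale limit of a Galton--Watson process with nonconstant
offspring in $\{1,\ldots,k\}$ of mean $\mu$. Write the equation at the first
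generation with more than one member. Then $\theta\leq1/\mu$ for $s=2$.
\item The total mass of a Mandelbrot cascade. Here $B=0$ and $A_i=W_i/k$, where
the $W_i$ are independent copies of a bounded nonconstant $W>0$ with
$\mean W=1$ and $\mean[W\ln W]<\ln k$. Then \eqref{EQN:contract} holds for $s$
slightly above 1~\cite{kahane}.
\end{itemize}

The method also applies to general recursive equations
\[
Y\sim g(\xi,Y_1,\ldots,Y_k),
\]
where $\xi$ is independent noise. For $x\in\Omega^k$, let $P(x,\cdot)$ be the
distribution of $g(\xi,x)$. The derivative of the equation at $\pi$ is the
kernel
\[
L(x,\cdot)=\sum_{i=1}^k\prob\bigl(g(\xi,Y_1,\ldots,Y_{i-1},x,Y_{i+1},\ldots,Y_k)\in\cdot\bigr),
\qquad x\in\Omega .
\]
Call $\pi$ {\em stable} if $L^n(x,\cdot)-L^n(x',\cdot)\to0$ in total variation,
uniformly over $x,x'\in\Omega$.

\begin{theorem}
\label{THM:density}
Suppose that $P(x,\cdot)$ has a density $p(x,y)$ that is lower semicontinuous
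on $\Omega^k\times\real^d$ and is given as a subroutine. Then $\pi$ can be
simulated exactly, with all moments of the running time finite, in both of
these cases.
\begin{enumerate}
\item[(i)] The equation is~\eqref{EQN:affine} with any $k\geq1$,
\eqref{EQN:contract} holds, and the inputs of Theorem~\ref{THM:main} are given.
\item[(ii)] The function $g$ is arbitrary, $\Omega$ is bounded, $\pi$ is stable,
and a subroutine draws from $P(x,\cdot)$.
\end{enumerate}
\end{theorem}

Case (i) includes $Y\sim W(1+Y)$ for every $W\geq0$ with $\mean W<1$ and a
lower semicontinuous density. Case (ii) needs neither monotonicity nor
uniqueness of the solution.

Both results are existence theorems. The algorithm is described in full, but
it contains a finite table of rational numbers that depends on the equation.
The proof shows that a suitable table exists, without computing it or bounding
its size. No claim of practical speed is made.

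Section~\ref{SEC:method} builds the algorithm under three conditions and shows
that it is exact. Section~\ref{SEC:runtime} bounds its running time.
Section~\ref{SEC:conditions} verifies the conditions for both theorems.

\section{The method}
\label{SEC:method}

Most draws come from a table, and a recursion supplies the small remainder.
Several ingredients are known. A cheap approximation with a rare correction is
used for finite Markov chains in~\cite{gobel}. Signed weights go back to von
Neumann and Ulam~\cite{forsythe}, and are carried by branching processes
in~\cite{lejan}. Subcritical recursions give perfect samplers for spin systems
in~\cite{anand,marginal}. Bernoulli factories are used for perfect simulation
in~\cite{asmussen,lee}. What is new is the way the recursion is made
subcritical and then made positive.

In this section and the next, assume that $\pi$ has a density $f$ and a finite
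moment of order $s$, and that $P(x,\Omega)=1$ for all $x\in\Omega^k$. Densities
are identified with the measures they define.

\subsection{Weighted samplers}

Let $V(x)=1+|x|^s$. For a signed measure $\sigma$ and a signed kernel $K$ on
$\Omega$, set
\[
\nv{\sigma}=\int V\,d|\sigma|,\qquad
\nv{K}=\sup_{x\in\Omega}\frac{\nv{K(x,\cdot)}}{V(x)},\qquad
\sigma K=\int\sigma(dx)K(x,\cdot).
\]
Write $K\ind_G$ for $K$ with its output restricted to $G$. A {\em step
function} is a rational linear combination of indicators of finitely many
bounded rational boxes contained in $\Omega$.

\begin{definition}
A {\em sampler of size $a$} for $\sigma$ is a randomized procedure that returns
$(X,w)\in\Omega\times\real$ with
\[
\mean[w\ind(X\in\cdot)]=\sigma \qquad\text{and}\qquad |w|V(X)\leq a.
\]
Its {\em load} is $\mean[|w|V(X)]$. It is {\em positive} if $w\geq0$.
\end{definition}

The load is at least $\nv{\sigma}$, with equality for a positive sampler. A
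sampler for a kernel takes $x$ as input, and its size and load are measured in
units of $V(x)$. For inputs in $\Omega^k$ the unit is $\prod_iV(x_i)$. Three
rules are used throughout.
\begin{itemize}
\item For a step function $\psi$, draw $X$ from $|\psi|/\|\psi\|_1$ and use
the weight $\|\psi\|_1\operatorname{sgn}\psi(X)$. The load is $\nv{\psi}$.
\item For a finite sum, choose a term with probability proportional to its
size, and divide the weight by that probability. Sizes add, and so do loads.
\item For $\sigma K$, pass the output of one sampler to the other and multiply
the weights. Sizes multiply. The same holds for kernels with $k$ inputs, using
independent draws.
\end{itemize}

\begin{definition}
Let $G\subseteq\Omega$ be a finite union of bounded boxes. An {\em estimator}
for a function $h$ on $G$ is a randomized procedure whose output is bounded by
a constant $M$ and, for almost every input $y\in G$, has mean $h(y)$.
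\end{definition}

Averaging an estimator lets positive and negative contributions cancel.

\begin{lemma}
\label{LEM:average}
If $h$ has an estimator on $G$, then for each $\epsilon>0$, $h\ind_G$ has a
sampler with load at most $\nv{h\ind_G}+\epsilon$.
\end{lemma}

\begin{proof}
Draw $X$ uniformly from $G$. Let $w$ be $\vol(G)$ times the average of $n$
independent estimates of $h(X)$. The average has standard deviation at most
$M/\sqrt n$, so the load is at most $\nv{h\ind_G}+Mn^{-1/2}\int_GV$.
\end{proof}

\subsection{Bernoulli factories}

A Bernoulli factory~\cite{keane,nacu} turns flips of a coin with unknown heads
probability $q$ into one flip of another coin. The next one is a variant of
Huber's~\cite{huber2016,huber2017}, arranged to have a light tail.

\begin{lemma}
\label{LEM:factory}
Given $C>0$ and $\epsilon\in(0,1)$, there is a procedure that returns 1 with
probability $Cq$, and 0 otherwise, whenever $Cq\leq1-\epsilon$. It runs for $N$
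rounds, where $\prob(N>t)\leq c_1e^{-c_2\sqrt t}$ with $c_1,c_2>0$ independent
of $q$.
\end{lemma}

\begin{proof}
A coin with heads probability $Cq/(1+Cq)$ is obtained by repeating the
following: with probability $1/(1+C)$ stop with tails, and otherwise flip the
$q$ coin and stop with heads if it shows heads.

Let $\gamma_n=\epsilon n^{-3/2}/3$ and start with $i=1$. In round $n$, flip the
coin just described. Decrease $i$ by one on heads and increase it by one on
tails. If $i=0$, return 1. Otherwise return 0 with probability
$1-e^{-\gamma_ni}$. If nothing was returned, replace $C$ by $Ce^{\gamma_n}$.

Throughout, $Cq\leq(1-\epsilon)e^\epsilon<1$. The quantity $(Cq)^i$, set to zero
once 0 is returned, is a martingale in $[0,1]$. The steps of $i$ are
independent, with means at least some $c=c(\epsilon)>0$. By Hoeffding's
inequality, outside an event of probability exponentially small in $t$, the
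unstopped walk has $i\geq cn/2$ for all $n\in[t,2t]$. The chance of surviving
these rounds is then at most
$\exp(-\sum_{n=t}^{2t}\gamma_ncn/2)\leq e^{-c'\sqrt t}$. This gives the tail
bound, and optional stopping shows that the output has mean equal to the
initial value of $Cq$.
\end{proof}

The factory has two uses. The first is to reduce the size of a sampler to a
multiple of its load.

\begin{lemma}
\label{LEM:compress}
A sampler of size $b$ and load at most $a>0$ can be converted into one of size
$3a$. Positivity is preserved. The same holds for kernels.
\end{lemma}

\begin{proof}
Let $\lambda\leq a$ be the load. Define a trial as follows. With probability
$a/(a+b)$ it is a blank success. Otherwise draw $(X,w)$ and declare success
with probability $|w|V(X)/b$. A trial succeeds with probability
$q=(a+\lambda)/(a+b)$.

Use Lemma~\ref{LEM:factory} to flip a coin with heads probability
$(a+b)q/(3a)\leq2/3$. On heads, run new trials until one succeeds. If it is not
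blank, return its $X$ with weight $3a\operatorname{sgn}(w)/V(X)$. In all other
cases return weight 0. The measure represented is
\[
\frac{(a+b)q}{3a}\cdot\frac1q\cdot\frac{b}{a+b}\,
\mean\left[\frac{|w|V(X)}{b}\cdot\frac{3a\operatorname{sgn}(w)}{V(X)}\ind(X\in\cdot)\right]
=\mean[w\ind(X\in\cdot)].
\]
For a kernel, use $aV(x)$ and $bV(x)$ in place of $a$ and $b$.
\end{proof}

The second use is to remove signs, as in the subtraction of coins
in~\cite{nacu}.

\begin{lemma}
\label{LEM:positive}
If $h$ has an estimator on $G$ and $h\geq\ell>0$ on $G$, then $h\ind_G$ has a
positive sampler.
\end{lemma}

\begin{proof}
Take $M>\ell$ and draw $X$ uniformly from $G$. Drawing an estimate $\hat h$ of
$h(X)$ and declaring heads with probability $(M-\hat h)/(2M)$ gives a coin with
$2q=1-h(X)/M\leq1-\ell/M$. Apply Lemma~\ref{LEM:factory} with $C=2$. It returns
0 with probability $h(X)/M$. In that case give $X$ weight $M\vol(G)$, and
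otherwise weight 0.
\end{proof}

\subsection{The earlier methods}

The earlier algorithms refine an approximation until the output is determined.
When $k=1$, each further level costs one step and shrinks the error by a
constant factor. For {\tt Quicksort}, $n$ levels of the recursion cost $2^n$
steps and leave an error of order $(2/3)^{n/2}$. If the chance of needing
another level is comparable to the error, the expected cost diverges.

Coupling faces a further obstacle. With discrete coefficients, iterating
\eqref{EQN:affine} from fixed values gives a discrete distribution, whereas
$\pi$ has a density (Lemma~\ref{LEM:ac}). No coupling can make the two agree.

\subsection{The new method}

For signed measures $\sigma_i$ on $\Omega$, and for $0\leq v\leq f$, define
\begin{gather*}
\Phi(\sigma_1,\ldots,\sigma_k)=\int P(x,\cdot)\,\sigma_1(dx_1)\cdots\sigma_k(dx_k),
\qquad \Phi(\sigma)=\Phi(\sigma,\ldots,\sigma),\\
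L_v(x,\cdot)=\sum_{i=1}^k\Phi(v,\ldots,v,\delta_x,v,\ldots,v),
\end{gather*}
with $\delta_x$ in position $i$. Thus $\Phi(\pi)=\pi$, $L_v\leq L_f=L$, and
$vL_v=k\Phi(v)$. Let $e_1,e_2,\ldots$ list the finitely many monomials of degree
less than $s$. The method needs three conditions.

\begin{enumerate}
\item[(C1)] {\em Sampling.} There are nonnegative kernels $P^{(m)}$ increasing
to $P$, and $J\geq1$, such that $P$, $P^{(m)}$ and $P-P^{(m)}$ have positive
samplers of size $J$. A superscript $(m)$ on $\Phi$ or $L$ means that $P^{(m)}$
replaces $P$.

\item[(C2)] {\em Smoothing.} For each $m$ the following hold.
\begin{enumerate}
\item[(a)] If $h_1,\ldots,h_k$ are integrable on $\Omega$ and $h_j$ is bounded
for all $j\neq i$, then $\Phi^{(m)}(h_1,\ldots,h_k)$ has a continuous density
on $\real^d$, bounded by
$M_m\|h_i\|_1\prod_{j\neq i}(\|h_j\|_1+\|h_j\|_\infty)$ for a constant $M_m$.
\item[(b)] For each step function $0\leq u\leq f$, $L^{(m)}_u(x,\cdot)$ has a
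density with an estimator bounded by a constant times $V(x)$.
\item[(c)] $L(x,\cdot)$ and $L^{(m)}(x,\cdot)$ have densities, and are
continuous in $x\in\Omega$ for the norm $\nv{\cdot}$.
\end{enumerate}

\item[(C3)] {\em Contraction.} There are step functions $\psi_j$ such that the
kernel $\Pi(x,\cdot)=\delta_x-\sum_je_j(x)\psi_j$ has $\nv{\Pi L}\leq1/10$. If
$\Omega$ is unbounded, then also
$\limsup_{|x|\to\infty}\nv{L(x,\cdot)}/V(x)\leq1/10$.
\end{enumerate}

By (C2a), the functions $\Phi^{(m)}(\min(f,m))$ are continuous, and they
increase to $f$ almost everywhere. Hence $f$ can be approximated from below in
$\nv{\cdot}$ by nonnegative continuous functions of compact support. In
particular, $\Omega$ contains a box.

For $0\leq v\leq f$, multilinearity gives
\[
\Phi(v+\sigma)=\Phi(v)+\sigma L_v+Q_v(\sigma),
\]
where $Q_v(\sigma)$ collects the terms with at least two copies of $\sigma$.
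Fix an integer $\Lambda\geq\nv{\pi}$ and let $C_0=2^kJ(3\Lambda)^k$. By (C1),
$\nv{\Phi(\sigma_1,\ldots,\sigma_k)}\leq J\prod_i\nv{\sigma_i}$. So when
$\nv{\sigma},\nv{\sigma'}\leq a\leq1$,
\begin{equation}
\label{EQN:quad}
\nv{Q_v(\sigma)}\leq C_0a^2,\qquad
\nv{Q_v(\sigma)-Q_v(\sigma')}\leq kC_0a\nv{\sigma-\sigma'}.
\end{equation}

The table will be a step function $u\leq f$. The remainder $\rho=\pi-u$ then
satisfies
\begin{equation}
\label{EQN:rho}
\rho=\Phi(u)-u+\rho L_u+Q_u(\rho).
\end{equation}
Only the last term branches, and it is of second order in $\rho$. The next
lemma turns an equation of this shape into a sampler.

\begin{lemma}
\label{LEM:recursion}
Let $0\leq u\leq f$ be a step function and $0<a\leq1/(4kC_0)$. Suppose
\[
\rho=r+\rho K+Q_u(\rho),\qquad\nv{\rho}\leq a,
\]
where $r$ has a sampler with load at most $a/12$ and $K$ has one with load at
most $1/6$. Then $\rho$ has a sampler of size $a$. It is positive if the
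samplers for $r$ and $K$ are positive.
\end{lemma}

\begin{proof}
Lemma~\ref{LEM:compress} gives samplers for $r$, $K$ and $u$ of sizes $a/4$,
$1/2$ and $3\Lambda$. Given a sampler of size $a$ for some $\sigma$, the rules
above give one of size $C_0a^2$ for $Q_u(\sigma)$ that calls it at most $k$
times. Define a recursive procedure that does one of the following.
\begin{itemize}
\item With probability $1/4$, sample $r$ and multiply the weight by 4.
\item With probability $1/2$, call itself, apply $K$, and multiply the weight
by 2.
\item With probability $1/(4k)$, sample $Q_u$ using calls to itself, and
multiply the weight by $4k$.
\item Otherwise return weight 0.
\end{itemize}
Each call makes at most $3/4$ recursive calls on average, so the tree of calls
is finite with probability 1. Induction on this tree gives $|w|V(X)\leq a$.
Conditioning on the first choice shows that the measure $\sigma$ represented by
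the output satisfies $\sigma=r+\sigma K+Q_u(\sigma)$. By~\eqref{EQN:quad},
$\nv{\sigma-\rho}\leq(1/2+1/4)\nv{\sigma-\rho}$, and so $\sigma=\rho$.
\end{proof}

Two things prevent a direct use of~\eqref{EQN:rho}. The kernel $L_u$ has mass
close to $k$, and the term $-u$ is negative. The first is overcome by
cancellation. To overcome the second, the table must lie strictly below a part
of $\pi$ whose density can be estimated. That part is $\Psi(u)$, where
\[
\Psi(v)=\Phi^{(m)}(v)+(\pi-v)L^{(m)}_v .
\]

\begin{lemma}
\label{LEM:table}
Let $0<\delta\leq1/(2C_0)$ and $\nv{\pi-\Phi^{(m)}(\pi)}\leq\delta/8$. Then there
are a step function $0\leq u\leq f$ and $\ell>0$ with $\nv{\pi-u}\leq\delta$ and
$\Psi(u)\geq u+\ell$ on $G=\{u>0\}$.
\end{lemma}

\begin{proof}
Draw $k$ inputs $x_i$ from $\pi$, and mark each independently with probability
$v(x_i)/f(x_i)$. Then $\Psi(v)$ is the part of $\Phi^{(m)}(\pi)$ in which at most
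one input is unmarked. So $\Psi$ is increasing in $v$, and $\Psi(v)\leq f$. When
$\nv{\pi-v}\leq1$, \eqref{EQN:quad} gives
\[
\nv{\pi-\Psi(v)}\leq\delta/8+C_0\nv{\pi-v}^2 .
\]
By (C2a), $\Psi(v)$ is continuous whenever $v$ is bounded.

Choose a continuous $0\leq v_0\leq f$ of compact support with
$\nv{\pi-v_0}\leq\delta/8$. Choose $\ell>0$ with
$2\ell\int_{\{v_0>0\}}V\leq\delta/8$, and set
\[
v_{n+1}=\min\bigl(v_0,(\Psi(v_n)-2\ell)^+\bigr).
\]
Since $\Psi$ is increasing, the $v_n$ decrease to a limit $v$. Moreover,
\[
f-v_{n+1}\leq(f-v_0)+(f-\Psi(v_n))+2\ell\ind(v_0>0).
\]
If $\nv{\pi-v_n}\leq\delta/2$, this gives
$\nv{\pi-v_{n+1}}\leq3\delta/8+C_0\delta^2/4\leq\delta/2$. Hence
$\nv{\pi-v}\leq\delta/2$. Since $\Psi$ is continuous on $L^1$,
$v=\min(v_0,(\Psi(v)-2\ell)^+)$ almost everywhere. The right side is
continuous, so take it as the version of $v$. Then $\Psi(v)\geq v+2\ell$
wherever $v>0$.

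Now approximate $v$ uniformly by step functions $0\leq u\leq v$. The difference
$\Psi(v)-\Psi(u)$ is a finite linear combination of values of $\Phi^{(m)}$. Each
has one argument equal to $v-u$, at most one equal to $f$, and the rest equal
to $u$ or $v$. By (C2a) the difference tends to zero uniformly. Take $u$ so close to $v$
that $\|\Psi(v)-\Psi(u)\|_\infty\leq\ell$ and $\nv{v-u}\leq\delta/2$.
\end{proof}

The constants are now chosen, all rational, in the following order.
\begin{enumerate}
\item Choose $\kappa$ with $V(x)+\sum_j|e_j(x)|\nv{\psi_j}\leq\kappa V(x)$, so
that $\Pi$ has a sampler with load at most $\kappa$. Let $\eta=1/(100\kappa)$.

\item Choose $R$ so that $\Omega_R=\{x\in\Omega:|x|\leq R\}$ contains the
supports of the $\psi_j$, and
\begin{equation}
\label{EQN:far}
\nv{L(x,\cdot)}+\nv{L}\sum_j|e_j(x)|\nv{\psi_j}\leq V(x)/6
\qquad(x\in\Omega\setminus\Omega_R).
\end{equation}
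This is possible by (C3), since $\nv{L}<\infty$ and $e_j=o(V)$.

\item Choose $0<\delta\leq1/(96kC_0)$ with $k^2J\Lambda^k\delta\leq\eta$, and
such that
\begin{equation}
\label{EQN:uac}
\pi(H)\leq\delta\quad\Longrightarrow\quad
\nv{L(x,\cdot)\ind_H}\leq\eta\ \text{ for all }x\in\Omega_R .
\end{equation}
To see that this is possible, note that $\pi L=k\pi$. So $L(x,\{f=0\})=0$ for
$\pi$-almost every $x$, and by (C2c) for every $x\in\Omega$. Thus the measures
$L(x,\cdot)$, $x\in\Omega_R$, are absolutely continuous with respect to $\pi$.
They form a compact set for $\nv{\cdot}$, so the absolute continuity is uniform.

\item Choose $m$ with $\nv{\pi-\Phi^{(m)}(\pi)}\leq\delta/8$ and
$\nv{(L-L^{(m)})(x,\cdot)}\leq\eta$ on $\Omega_R$. This uses monotone
convergence, (C2c), and Dini's theorem.

\item Take $u$, $\ell$ and $G$ from Lemma~\ref{LEM:table}. Let $\rho=\pi-u$ and
$a=24\delta$.
\end{enumerate}

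Split $L_u=F+S$, where
\[
F=L^{(m)}_u\ind_G,\qquad S=(L_u-L^{(m)}_u)+L^{(m)}_u\ind_{G^c}.
\]
By (C1), $S$ has a positive sampler. Also, {\em whenever $\sigma$ has a sampler,
$\sigma F$ has an estimator on $G$}: draw $(X,w)$, and multiply the estimate
from (C2b) at $X$ by $w$. Since $\pi(G^c)=\rho(G^c)\leq\delta$, choices 3 and 4
give
\begin{equation}
\label{EQN:near}
\nv{L-L_u}\leq k^2J\Lambda^k\delta\leq\eta,\qquad
\nv{S(x,\cdot)}\leq2\eta\quad(x\in\Omega_R).
\end{equation}

Let $h=\Psi(u)\ind_G-u=(u/k+\rho)F-u$. This function is at least $\ell$ on $G$
and vanishes elsewhere. Equation~\eqref{EQN:rho} becomes
\begin{equation}
\label{EQN:pos}
\rho=(h+uS/k)+\rho S+Q_u(\rho).
\end{equation}
Every term is now nonnegative, and so $\nv{h}+\nv{uS/k}\leq\delta$.

However, $h$ depends on $\rho$. Drawing from $h$ takes many draws from $\rho$,
which would make the recursion supercritical. The remedy is that an estimator
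for $h$ needs only a {\em signed} sampler for $\rho$, and this can be built
first, by a separate recursion.

\begin{lemma}
\label{LEM:signed}
The measure $\rho$ has a sampler of size $a$.
\end{lemma}

\begin{proof}
Let $\psi=\rho-\rho\Pi=\sum_j(\int e_j\,d\rho)\psi_j$. This function is known to
the algorithm, because the moments $\int e_j\,d\pi$ are given. It has a sampler
with load at most $\kappa\delta$ and output in $\Omega_R$.
Equation~\eqref{EQN:rho} can be written
\begin{equation}
\label{EQN:signed}
\rho=r+\rho\,\Pi L_u+Q_u(\rho),\qquad
r=\bigl[(u/k+\psi)F-u\bigr]+uS/k+\psi S .
\end{equation}
It remains to check the two load bounds of Lemma~\ref{LEM:recursion}.

Consider $\Pi L_u$. For $x\notin\Omega_R$, sample $\Pi$ and then $L_u$. The load
is at most $V(x)/6$ by~\eqref{EQN:far}. For $x\in\Omega_R$, sample $\Pi S$ and
$\Pi F$ as separate terms. By~\eqref{EQN:near}, sampling $\Pi$ and then $S$ has
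load at most $2\eta\kappa V(x)=0.02V(x)$. Since
$\Pi F=\Pi L-\Pi(L-L_u)-\Pi S$,
\[
\nv{\Pi F(x,\cdot)}\leq(0.1+0.01+0.02)V(x).
\]
The measure $\Pi F(x,\cdot)$ has an estimator, with a bound that is uniform over
$\Omega_R$. So Lemma~\ref{LEM:average} gives it a sampler with load at most
$0.14V(x)$. The total is at most $0.16V(x)<V(x)/6$.

Now consider $r$. The last display and~\eqref{EQN:far} show that
$\nv{\Pi F}\leq1/6$. The bracket in~\eqref{EQN:signed} has an estimator. It
equals $h-\rho\,\Pi F$, so its norm is at most $\nv{h}+\delta/6$. Sample it by
Lemma~\ref{LEM:average} with $\epsilon=\delta/2$, and sample the other two terms
directly. The total load is at most
\[
\nv{h}+\delta/6+\delta/2+\nv{uS/k}+2\eta\kappa\delta\leq2\delta=a/12 .
\qedhere
\]
\end{proof}

\begin{lemma}
\label{LEM:final}
The measure $\rho$ has a positive sampler of size $a$.
\end{lemma}

\begin{proof}
By Lemma~\ref{LEM:signed}, $h=(u/k+\rho)F-u$ has an estimator on $G$. By
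Lemma~\ref{LEM:positive} it has a positive sampler. So $h+uS/k$ has a positive
sampler, whose load equals its norm and is at most $\delta$. The positive
sampler for $S$ has load at most $1/6$, by~\eqref{EQN:far}
and~\eqref{EQN:near}. Apply Lemma~\ref{LEM:recursion} to~\eqref{EQN:pos}.
\end{proof}

The complete algorithm is as follows.
\begin{enumerate}
\item With probability $\|u\|_1$, output a draw from $u/\|u\|_1$ and stop.
\item Draw $(X,w)$ from the positive sampler of Lemma~\ref{LEM:final}.
\item With probability $w/a$, output $X$ and stop. Otherwise go back to line 2.
\end{enumerate}
Line 3 accepts with probability $\rho(\Omega)/a$, which is positive because
$\rho\geq h$. An accepted $X$ has distribution $\rho/\rho(\Omega)$. Since
$\rho(\Omega)=1-\|u\|_1$, the output has distribution $u+\rho=\pi$.

\section{The run time}
\label{SEC:runtime}

Call a procedure {\em fast} if every moment of its number of steps is bounded
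uniformly over the inputs on which it is used, ignoring inputs that occur with
probability 0.

\begin{lemma}
\label{LEM:fast}
Suppose a procedure consists of $N$ successive calls to fast procedures from a
finite list. Each call uses fresh randomness, while its input and the decision
to make it may depend on earlier results. If every moment of $N$ is uniformly
bounded, then the procedure is fast.
\end{lemma}

\begin{proof}
Let $T_i$ be the cost of call $i$. The event $\{N\geq i\}$ is determined before
this call, so $\mean[T_i^p\ind(N\geq i)]\leq c_p\prob(N\geq i)$ for a constant
$c_p$. By Minkowski's inequality, the total cost $T$ satisfies
\[
\mean[T^p]^{1/p}\leq c_p^{1/p}\sum_{i\geq1}\prob(N\geq i)^{1/p}
\leq\bigl(c_p\mean[N^{2p}]\bigr)^{1/p}\sum_{i\geq1}i^{-2}. \qedhere
\]
\end{proof}

\begin{lemma}
\label{LEM:time}
If the samplers in (C1) and the estimators in (C2b) are fast, then the
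algorithm of Section~\ref{SEC:method} is fast.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{LEM:fast} to each construction in turn. Sums, products and
Lemma~\ref{LEM:average} make a bounded number of calls. In
Lemma~\ref{LEM:factory}, $C$ stays bounded, so the number of flips in a round
has a uniform geometric tail. The number of rounds has all moments. This also
covers Lemma~\ref{LEM:positive}. In Lemma~\ref{LEM:compress} a trial succeeds
with probability at least $a/(a+b)$, and neither this ratio nor the factory
constants depend on the input.

In Lemma~\ref{LEM:recursion} the calls form a Galton--Watson tree, with at most
$k$ offspring and mean at most $3/4$. The tree has more than $n$ nodes only if
the first $n$ nodes explored have at least $n$ children. By Hoeffding's
inequality this has probability at most $\exp(-n/(8k^2))$. Each node makes a
bounded number of other calls.

Hence the signed sampler of Lemma~\ref{LEM:signed} is fast. It never calls the
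positive sampler, so it is an ordinary fast subroutine in
Lemma~\ref{LEM:final}, and the positive sampler is fast too. Finally, line 2 is
executed a geometric number of times.
\end{proof}

\section{The conditions}
\label{SEC:conditions}

The conditions will be verified for an iterate of the equation. Substituting
the equation into itself along a $k$-ary tree of depth $n$ gives an equation
with $k^n$ inputs and the same solution $\pi$. Its derivative at $\pi$ is $L^n$,
because every subtree off the path to a given leaf has output distribution
$\pi$. A sampler for $P$ gives one for the iterate by the product rule.

An iterate of~\eqref{EQN:affine} has the same form. Its matrices $A_\tau$ are
the products along the paths to the leaves $\tau$, so
$\mean\sum_\tau\|A_\tau\|^s\leq\theta^n$. Under the hypotheses of
Theorem~\ref{THM:main}, at least $2^n$ of them are invertible.

In both theorems $x\mapsto P(x,\Omega^c)$ is lower semicontinuous, by Fatou's
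lemma. It vanishes almost everywhere for $\pi^{\otimes k}$, and so on all of
$\Omega^k$. In Theorem~\ref{THM:density} it is immediate that $\pi$ has a
density. In Theorem~\ref{THM:main} this must be proved.

\subsection{The density}

Fourier arguments for such equations appear in~\cite{filljanson,liu,leckey}.
The version below needs no negative moments of the $A_i$.

\begin{lemma}
\label{LEM:ac}
Under the hypotheses of Theorem~\ref{THM:main}, $\pi$ has a density.
\end{lemma}

\begin{proof}
Pass to the second iterate, and relabel so that $A_1,A_2,A_3$ are invertible.
Choose $m>1$ so that the event
$\mathcal E=\{\|A_i^{-1}\|\leq m\text{ for }i=1,2,3\}$ has probability at least
$0.95$. Let $\phi=|\hat\pi|$ be the modulus of the characteristic function. Then
\begin{equation}
\label{EQN:cf}
\phi(t)\leq\mean[\phi(A_1^\top t)\phi(A_2^\top t)].
\end{equation}

The first goal is to show that $\phi$ vanishes at infinity. The set
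$\{\phi=1\}$ is a closed subgroup of $\real^d$. It contains no line, since
$\Omega$ lies in no hyperplane, so it is discrete. Thus there are $t_0>0$ and
$c\in(0,1/2]$ with $\phi(t)\leq1-c$ for $t_0/m\leq|t|\leq t_0$. Let
$\Delta(t)=(\phi(t)-1+c)^+\ind(|t|>t_0)$. For $|t|>t_0$, on the event
$\mathcal E$,
\[
\phi(A_1^\top t)\phi(A_2^\top t)\leq(1-c)^2+\Delta(A_1^\top t)+\Delta(A_2^\top t).
\]
Since $0.95(2c-c^2)\geq c$, \eqref{EQN:cf} gives
$\Delta(t)\leq\mean[\Delta(A_1^\top t)+\Delta(A_2^\top t)]$ for all $t$. So the
finite number $\sup_{t\neq0}\Delta(t)/|t|^s$ is at most $\theta$ times itself,
and $\Delta=0$. Therefore $\lambda=\limsup_{|t|\to\infty}\phi(t)<1$. Fatou's
lemma in~\eqref{EQN:cf} gives $\lambda\leq\lambda^2$, so $\lambda=0$.

The next goal is to find a smooth part of $\pi$. For a measure
$0\leq\nu\leq\pi$, let $\Gamma(\nu)$ be the image of
\[
(\nu\otimes\nu\otimes\pi+\nu\otimes\pi\otimes\nu+\pi\otimes\nu\otimes\nu
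-2\nu\otimes\nu\otimes\nu)\otimes\pi\otimes\cdots\otimes\pi
\]
under $x\mapsto\sum_iA_ix_i+B$, integrated over the coefficients in
$\mathcal E$. If each input is marked with probability $d\nu/d\pi$, then
$\Gamma(\nu)$ is the part of $\pi$ in which $\mathcal E$ occurs and at least two
of the first three inputs are marked. So $\Gamma$ is increasing and
$0\leq\Gamma(\nu)\leq\pi$. If $\nu$ has mass $q\geq0.9$, then $\Gamma(\nu)$ has
mass at least $0.95(3q^2-2q^3)\geq0.9$. The measures $\Gamma^n(\pi)$ therefore
decrease to a fixed point $\nu$ of mass at least $0.9$.

Let $b(r)=5\sup_{|t|\geq r}|\hat\nu(t)|$. Every term of $\Gamma(\nu)$ has at
least two factors $\nu$, so $b(mr)\leq b(r)^2$. Also $|\hat\nu|\leq\phi+0.1$, so
$b(r_0)<1$ for some $r_0>0$. Then $b(m^jr_0)\leq b(r_0)^{2^j}$. Hence $\hat\nu$
is integrable and $\nu$ has a density.

It follows that the singular part of $\pi$ has mass $z\leq0.1$. The output
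of~\eqref{EQN:affine} is absolutely continuous as soon as one of its first two
inputs is. So $z\leq z^2$, and $z=0$.
\end{proof}

\subsection{Sampling and smoothing}

A coefficient generator gives a positive sampler for $P$, because
\[
V\Bigl(\sum_iA_ix_i+B\Bigr)\leq2Z^s\prod_iV(x_i).
\]
In Theorem~\ref{THM:density}(ii), take $s=1$. Then $V$ is bounded on $\Omega$,
and a plain draw from $P$ serves as the sampler.

In Theorem~\ref{THM:main} the smoothing comes from the other inputs, and not
from the coefficients.

\begin{lemma}
\label{LEM:smooth1}
Under the hypotheses of Theorem~\ref{THM:main}, every iterate satisfies (C1)
and (C2), with fast subroutines.
\end{lemma}

\begin{proof}
Write $A_1,\ldots,A_k,B$ for the coefficients of the iterate. Let $P^{(m)}$ be
$P$ restricted to the event $\mathcal E_m$ that at least two of the $A_i$ have
$|\det A_i|\geq1/m$. Multiplying the weight by the indicator of $\mathcal E_m$
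or of its complement gives (C1).

For (a), fix coefficients in $\mathcal E_m$. The output is a translate of the
convolution of the images of the $h_j$ under the $A_j$. Two of these images are
integrable functions. At least one of the two has $j\neq i$, and is bounded by
$m\|h_j\|_\infty$. The convolution of a bounded function with an integrable one
is bounded and continuous. Dominated convergence then gives (a).

For (b), draw weighted coefficients, and return 0 outside $\mathcal E_m$.
Otherwise, for each $i$ choose $j\neq i$ with $|\det A_j|\geq1/m$, and draw the
remaining inputs $X_l$ from $u/\|u\|_1$. The sum over $i$ of
\[
\frac{w\|u\|_1^{k-2}}{|\det A_j|}\,
u\Bigl(A_j^{-1}\Bigl(y-B-A_ix-\sum_{l\neq i,j}A_lX_l\Bigr)\Bigr)
\]
is bounded and has the required mean.

For (c), fix the coefficients. Term $i$ of $L(x,\cdot)$ is then the translate
by $A_ix$ of the distribution of $B+\sum_{j\neq i}A_jY_j$, which has a density
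by Lemma~\ref{LEM:ac}. Translation is continuous in $L^1(V(y)\,dy)$. For bounded
$x$ the norm of this term is at most a constant times $Z^s$, which is
integrable. Dominated convergence gives (c) for both $L$ and $L^{(m)}$.
\end{proof}

\begin{lemma}
\label{LEM:smooth2}
Under the hypotheses of Theorem~\ref{THM:density}, every iterate of depth
$n\geq2$ satisfies (C1) and (C2), with fast subroutines.
\end{lemma}

\begin{proof}
By lower semicontinuity, $p$ is the supremum of the functions
$(\alpha-\alpha'|z-z_0|_\infty)^+$ of $z=(x,y)$ that lie below it on
$\Omega^k\times\real^d$, where $\alpha,\alpha'>0$ and $z_0$ are rational. Let
$p_m$ be the maximum of the first $m$ of these. Define $P^{(m)}$ for the iterate
by using $p_m$ in place of $p$ at the root of the tree. Multiplying the weight
by $p_m/p$ or by $1-p_m/p$ at the root gives (C1).

Part (a) holds because $p_m$ is bounded and continuous. For (b), sample the $k$
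inputs of the root, and return the product of their weights times the value of
$p_m$ at these inputs and $y$.

For (c), the original kernel $L$ has a density $l(x,y)$, which is lower
semicontinuous in $x$ by Fatou's lemma. So as $x'\to x$, dominated convergence
gives
\[
\int(l(x,y)-l(x',y))^+V(y)\,dy\to0.
\]
In case (i), $\int l(x,y)V(y)\,dy$ is continuous in $x$, and it follows that
$\nv{L(x,\cdot)-L(x',\cdot)}\to0$. In case (ii) the same argument works with 1 in
place of $V$, since $L(x,\Omega)=k$ and $V$ is bounded on $\Omega$. The two
kernels in (c) for the iterate both have the form $LK$ with $\nv{K}<\infty$, so
they are continuous. They have densities because the root step does.
\end{proof}

\subsection{Contraction}

The usual contraction argument~\cite{rosler,rachev} controls smooth test
functions. It is upgraded here to the norm $\nv{\cdot}$ by an inequality of
Doeblin--Fortet type.

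\begin{lemma}
\label{LEM:contract}
Under the hypotheses of either theorem, some iterate of depth at least 2
satisfies (C3).
\end{lemma}

\begin{proof}
The set $\Omega$ contains a box, and monomials are linearly independent on it.
So there are step functions with $\int e_i\psi_j=\ind(i=j)$. With this choice,
every measure $\Pi(x,\cdot)$ integrates all polynomials of degree less than $s$
to zero.

In Theorem~\ref{THM:density}(ii), $\Pi(x,\cdot)$ has total mass zero and bounded
norm, so stability gives $\nv{\Pi L^n}\to0$.

In the other cases, for any test function $\chi$,
\[
\int\chi(y)L^n(x,dy)=\mean\sum_\tau\chi(A_\tau x+B_\tau),
\]
where $B_\tau$ does not depend on $x$ and $\mean|B_\tau|^s<\infty$. Taking
$\chi=V$ gives
\begin{equation}
\label{EQN:drift}
\limsup_{|x|\to\infty}\nv{L^n(x,\cdot)}/V(x)\leq2^s\theta^n .
\end{equation}

Next let $\chi$ be smooth with compact support, and let $q=\lceil s\rceil-1$.
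The Taylor polynomial of $\chi$ of degree $q$ at any point has error at most
$c_\chi\min(|z|^q,|z|^{q+1})\leq c_\chi|z|^s$ at displacement $z$. Let
$\sigma=\Pi(x,\cdot)$ and expand at $B_\tau$. The polynomial part integrates to
zero against $\sigma$, which leaves
\begin{equation}
\label{EQN:weak}
\Bigl|\int\chi\,d(\sigma L^n)\Bigr|\leq c_\chi\theta^n\nv{\sigma}.
\end{equation}

By~\eqref{EQN:drift}, there are $n_0\geq2$ and $R_0$ such that $K=L^{n_0}$ has
$\nv{K(x,\cdot)}\leq V(x)/4$ for $|x|>R_0$. By (C2c) and compactness, there are
finitely many points $x_i\in\Omega$ and smooth compactly supported
$\chi_i\geq0$ with two properties. First, $\sum_i\chi_i\leq1$, with equality on
$\Omega\cap\{|x|\leq R_0\}$. Second, $\nv{K(x,\cdot)-K(x_i,\cdot)}\leq1/4$
whenever $x\in\Omega$ and $\chi_i(x)>0$. Hence for all $x\in\Omega$,
\[
\Bigl\|K(x,\cdot)-\sum_i\chi_i(x)K(x_i,\cdot)\Bigr\|_V\leq V(x)/4 .
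\]
Integrate this against $\sigma K^j$ and use~\eqref{EQN:weak} for each $\chi_i$.
For a constant $c$ that does not depend on $\sigma$ or $j$,
\[
\nv{\sigma K^{j+1}}\leq\tfrac14\nv{\sigma K^j}+c\,\theta^{jn_0}\nv{\sigma}.
\]
Since $\nv{\Pi}<\infty$, it follows that $\nv{\Pi L^{jn_0}}\to0$. Together
with~\eqref{EQN:drift}, this gives (C3) at depth $jn_0$ for large $j$.
\end{proof}

Take the iterate given by Lemma~\ref{LEM:contract}. It satisfies (C1) and (C2)
by Lemma~\ref{LEM:smooth1} or Lemma~\ref{LEM:smooth2}. The algorithm of
Section~\ref{SEC:method} therefore draws exactly from $\pi$, and it is fast by
Lemma~\ref{LEM:time}. This proves Theorems~\ref{THM:main}
and~\ref{THM:density}.

\begin{thebibliography}{99}

\bibitem{anand} K. Anand and M. Jerrum. Perfect sampling in infinite spin
systems via strong spatial mixing. {\em SIAM J. Comput.} 51, 2022.

\bibitem{asmussen} S. Asmussen, P. W. Glynn, and H. Thorisson. Stationarity
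detection in the initial transient problem. {\em ACM Trans. Model. Comput.
Simul.} 2, 1992.

\bibitem{blanchet} J. Blanchet and K. Sigman. On exact sampling of stochastic
perpetuities. {\em J. Appl. Probab.} 48A, 2011.

\bibitem{cloud} K. Cloud and M. Huber. Fast perfect simulation of Vervaat
perpetuities. arXiv:1510.01780.

\bibitem{dassios} A. Dassios, Y. Qu, and J. W. Lim. Exact simulation of
generalised Vervaat perpetuities. {\em J. Appl. Probab.} 56, 2019.

\bibitem{devroye} L. Devroye. Simulating perpetuities. {\em Methodol. Comput.
Appl. Probab.} 3, 2001.

\bibitem{dfn} L. Devroye, J. A. Fill, and R. Neininger. Perfect simulation from
the Quicksort limit distribution. {\em Electron. Commun. Probab.} 5, 2000.

\bibitem{dn} L. Devroye and R. Neininger. Density approximation and exact
simulation of random variables that are solutions of fixed-point equations.
{\em Adv. Appl. Probab.} 34, 2002.

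\bibitem{fillhuber} J. A. Fill and M. Huber. Perfect simulation of Vervaat
perpetuities. {\em Electron. J. Probab.} 15, 2010.

\bibitem{filljanson} J. A. Fill and S. Janson. Smoothness and decay properties
of the limiting Quicksort density function. In {\em Mathematics and Computer
Science}, Birkh\"auser, 2000.

\bibitem{forsythe} G. E. Forsythe and R. A. Leibler. Matrix inversion by a Monte
Carlo method. {\em Math. Tables Aids Comput.} 4, 1950.

\bibitem{gobel} A. G\"obel, J. Liu, P. Manurangsi, and M. Pappik. Perfect
sampling from rapidly mixing Markov chains. arXiv:2410.00882.

\bibitem{gonzalez} J. I. Gonz\'alez C\'azares, A. Mijatovi\'c, and G. Uribe
Bravo. Exact simulation of the extrema of stable processes. arXiv:1806.01870.

\bibitem{huber2016} M. Huber. Nearly optimal Bernoulli factories for linear
functions. arXiv:1308.1562.

\bibitem{huber2017} M. Huber. Optimal linear Bernoulli factories for small mean
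problems. {\em Methodol. Comput. Appl. Probab.} 19, 2017.

\bibitem{kahane} J.-P. Kahane and J. Peyri\`ere. Sur certaines martingales de
Benoit Mandelbrot. {\em Adv. Math.} 22, 1976.

\bibitem{keane} M. S. Keane and G. L. O'Brien. A Bernoulli factory. {\em ACM
Trans. Model. Comput. Simul.} 4, 1994.

\bibitem{knape} M. Knape and R. Neininger. Appendix to ``Approximating
perpetuities''. arXiv:1203.0679.

\bibitem{leckey} K. Leckey. On densities for solutions to stochastic fixed point
equations. {\em Random Structures Algorithms} 54, 2019.

\bibitem{lee} A. Lee, A. Doucet, and K. {\L}atuszy\'nski. Perfect simulation
using atomic regeneration with application to sequential Monte Carlo.
arXiv:1407.5770.

\bibitem{lejan} Y. Le Jan and A.-S. Sznitman. Stochastic cascades and
3-dimensional Navier--Stokes equations. {\em Probab. Theory Related Fields} 109,
1997.

\bibitem{liu} Q. Liu. Asymptotic properties and absolute continuity of laws
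stable by random weighted mean. {\em Stochastic Process. Appl.} 95, 2001.

\bibitem{nacu} \c{S}. Nacu and Y. Peres. Fast simulation of new coins from old.
{\em Ann. Appl. Probab.} 15, 2005.

\bibitem{neininger} R. Neininger. On a multivariate contraction method for random
recursive structures with applications to Quicksort. {\em Random Structures
Algorithms} 19, 2001.

\bibitem{marginal} Perfect marginal sampling throughout strict tree uniqueness.
Preprint, arXiv:2612.19537.

\bibitem{rachev} S. T. Rachev and L. R\"uschendorf. Probability metrics and
recursive algorithms. {\em Adv. Appl. Probab.} 27, 1995.

\bibitem{rosler} U. R\"osler. A limit theorem for ``Quicksort''. {\em RAIRO
Inform. Th\'eor. Appl.} 25, 1991.

\end{thebibliography}

\end{document}
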